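# Between Min-Sum and Min-Max: Hardness and Approximation Schemes for $\ell_p$ $r$-Gathering on Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-gathering assigns users to facilities so that each facility receives either no user or at least $r$ users. On a tree, the sum of the travel distances can be minimized in polynomial time, whereas minimizing their maximum is NP-hard and has a PTAS. We ask what happens for the $\ell_p$ norms in between. We show that, for every fixed rational $p>1$ and every fixed $r\ge3$, the problem is NP-hard on a spider and has no FPTAS unless P = NP. We then give two approximation schemes on trees, both for arbitrary $r$. One runs in $n^{O(1/\epsilon)}$ time uniformly in $p$. The other is an efficient PTAS for every fixed finite $p$. The method also gives, on trees, a PTAS for ordered norms and an efficient PTAS for discrete $k$-means with unit demands, hard capacities and lower bounds.

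**Keywords:** $r$-Gathering Problem; Tree; $\ell_p$ Norm; Efficient Polynomial-Time Approximation Scheme

## 1 Introduction

### 1.1 Background and Motivation

Let $\mathcal U$ be a set of users and $\mathcal F$ a set of facilities in a metric space. An *$r$-gathering* is a map $\pi\colon\mathcal U\to\mathcal F$ in which every load $|\pi^{-1}(f)|$ is zero or at least $r$. The *$\ell_p$ $r$-gathering problem* asks for one that minimizes the $\ell_p$ norm of the vector $(d(u,\pi(u)))_{u\in\mathcal U}$.

The cases $p=1$ and $p=\infty$ are the min-sum and min-max problems. The first may sacrifice a few users to the average, and the second ignores everyone but the worst-off user. Intermediate values balance the two, and $p=2$ corresponds to the $k$-means objective. Epasto et al. [8] study such power objectives for minimum-size clustering, motivated by anonymization.

In general metrics, the best ratio for the min-max problem is $3$ unless P = NP [4]. On trees, Kumabe and Maehara showed that the two extremes behave differently. The min-sum problem is solved exactly by a dynamic program (DP) that counts the users crossing each edge [10]. The min-max problem is NP-hard even on a *spider*, a union of paths with a common endpoint [11]. It has a polynomial-time approximation scheme (PTAS), based on a DP over rounded distances [10].

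Neither DP applies directly when $1<p<\infty$. The cost of a trip is not a sum over its edges, so counting users is not enough. Trips of very different lengths all contribute to the objective, so no single rounding unit suits them all.

The same obstacle appears with capacities. Capacitated $k$-median is polynomial on trees [1]. For uniform capacitated $k$-means, Cohen-Addad [6] gave a quasi-polynomial scheme in doubling metrics, but trees have unbounded doubling dimension. We know of no earlier PTAS on trees for lower-bounded or capacitated clustering with $1<p<\infty$.

### 1.2 Our Contribution

We ask where, between min-sum and min-max, the problem on trees becomes hard, and how well it can then be approximated. Throughout, $n$ is the input size, edge lengths are non-negative integers, and $0<\epsilon\le1/2$.

Hardness begins immediately above $p=1$.

**Theorem 1.** *Fix a rational $p>1$ and an integer $r\ge3$. For some constant $c$, it is NP-hard to approximate $\ell_p$ $r$-gathering within $1+n^{-c}$ on spiders with polynomially bounded edge lengths. In particular, there is no fully polynomial-time approximation scheme (FPTAS) unless P = NP.*

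The natural remaining goal is an *efficient* PTAS (EPTAS), in which the exponent of $n$ does not depend on $\epsilon$. Our main result achieves it.

**Theorem 2.** *Let $p\ge1$ be rational or $\infty$, and let $r$ be arbitrary. A $(1+\epsilon)$-approximation for $\ell_p$ $r$-gathering on a tree can be computed*

1. *in $n^{O(1/\epsilon)}$ time, and*
2. *if $p$ is finite, in $2^{O((p/\epsilon)\log(p/\epsilon))}\,n^{O(1)}$ time.*

*The hidden constants do not depend on $p$ or $r$.*

We prove a more general statement. Let $\varphi\colon[0,\infty)\to[0,\infty)$ be convex with $\varphi(0)=0$. Give each facility an arbitrary load cost $c_f\colon\{0,\dots,|\mathcal U|\}\to[0,\infty]$, which can express lower bounds, capacities and opening costs. Define
$$\mathrm{OPT}_\varphi=\min_\pi\Big[\sum_u\varphi(d(u,\pi(u)))+\sum_f c_f(|\pi^{-1}(f)|)\Big],$$
and assume that it is finite.

**Theorem 3.** *On a tree, an assignment $\pi$ satisfying*
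$$\sum_u\varphi\big((1-\epsilon)\,d(u,\pi(u))\big)+\sum_f c_f(|\pi^{-1}(f)|)\le\mathrm{OPT}_\varphi$$
*can be found with $n^{O(1/\epsilon)}$ arithmetic operations and evaluations of $\varphi$. If $\varphi(t)=t^p$ with $p\ge1$, then $2^{O((p/\epsilon)\log(p/\epsilon))}n^{O(1)}$ of them suffice.*

The first bound extends the PTAS of [10] to all these convex costs, with the same order of exponent. Unlike that PTAS, ours is not strongly polynomial. We do not optimize constants.

The algorithm applies both DPs of [10] to different parts of each trip. Near the ends of a trip, it replaces $\varphi$ by one of two edge-additive costs and only counts users. Elsewhere, it records the rounded distance to the *nearer* end. An exchange argument shows that one rounding unit per vertex then suffices, even when the trips through that vertex have very different lengths.

### 1.3 Organization

Section 2 proves the hardness result and constructs the PTAS for convex costs. Section 3.1 turns it into an EPTAS for fixed $p$. Sections 3.2 and 3.3 treat capacitated $k$-means and ordered norms.

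## 2 PTAS for Convex-Cost $r$-Gathering on Tree

Let $T$ be the input tree and $d$ its metric. The *trip* of a user is the path to the assigned facility. We write $x^+=\max(x,0)$. Under our assumptions, $\varphi(t)$ and $\varphi(t)/t$ are both non-decreasing.

### 2.1 Hardness of the Problem

We borrow from [11] the idea of long legs that compete for users near the center. Here we balance the legs so that all reasonable solutions have the same cost to first order. The second-order term then detects an exact solution of an orientation problem, of the kind familiar from graph balancing [7].

**Proof of Theorem 1.** Constants in this proof may depend on $p$ and $r$.

*An orientation problem.* We reduce from three-dimensional matching [9]. We are given disjoint sets $W_1,W_2,W_3$ of equal size and a set of triples from $W_1\times W_2\times W_3$. We may assume that every element lies in some triple.

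Form a graph $G$ on the elements and the triples. Join each triple to its elements in $W_1$ and $W_2$ by edges of weight $1$, and to its element in $W_3$ by an edge of weight $2$. Give each vertex a *target*:

- $2$ for a triple;
- $1$ for an element of $W_1\cup W_2$;
- $2(\deg z-1)$ for $z\in W_3$.

The targets sum to the total edge weight. An orientation is *exact* if the weight entering each vertex equals its target.

A triple meets its target precisely when it receives only its heavy edge or only its two light edges. The elements then meet their targets precisely when the triples of the first kind form a perfect matching. Thus an exact orientation exists if and only if a perfect matching does.

*The spider.* Number the vertices of $G$ as $1,\dots,\nu$. Let $t_k$ be the target of vertex $k$, let $m$ be the number of edges, and let $\omega_e$ be the weight of edge $e$. Put $M=c_0m\nu^3$ for a sufficiently large even constant $c_0$, and set
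$$M_1=M,\qquad M_2=\lfloor 2^{1/(p-1)}M^2\rfloor/M .$$
For $\omega\in\{1,2\}$ we have $M_\omega=\Theta(M)$ and
$$M_\omega^{p-1}=\omega M^{p-1}+O(M^{p-3}).\tag{1}$$

Positions on the spider are distances from its center. One short leg carries $t_k$ *pool users* at position $k$, for each $k$. Each edge $e=\{i,j\}$ has a long leg carrying

- facilities $f_{e,i}$ at $M-i$ and $f_{e,j}$ at $M-j$;
- $r-1-\omega_e\ge0$ *filler users* at $M-(i+j)/2$;
- one *anchor user* at $M-(i+j)/2+M_{\omega_e}$.

There are $rm$ users in total. Multiplying all positions by $M$ makes them polynomially bounded integers. We analyze the instance before this scaling, and *cost* means the sum of the $p$-th powers of the distances.

*Optimal solutions are local.* Call a solution *local* if every user on a long leg is assigned within that leg. Local solutions exist: open one facility on each leg $e$ and give it $\omega_e$ pool users.

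Define the nominal distance of a pool user, an anchor and a filler to be $M$, $M_{\omega_e}$ and $0$, respectively. Let $\Gamma_0$ be the sum of the $p$-th powers of all nominal distances.

In a local solution, each user travels at most its nominal distance plus $\nu$. The cost is therefore at most $\Gamma_0+O(m\nu M^{p-1})$.

In any solution, each user travels at least its nominal distance minus $\nu$. A user who leaves a long leg travels at least its nominal distance plus $M$. A non-local solution therefore costs at least $\Gamma_0+M^p-O(m\nu M^{p-1})$. For large $c_0$, it is not optimal.

*The cost of a local solution.* Every long leg has an open facility, and there are only $rm$ users. So each leg $e$ has exactly one open facility $f_{e,i_e}$, which receives exactly $\omega_e$ pool users. Orient $e$ towards $i_e$, and let $j_e$ be its other endpoint.

A pool user at position $k$ assigned to leg $e$ travels $M+(k-i_e)$. Let $D$ be the sum of $(k-i_e)^2$ over all pool users. It is a non-negative integer, and a local solution with $D=0$ exists if and only if $G$ has an exact orientation.

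The anchor of $e$ travels $M_{\omega_e}+(i_e-j_e)/2$, and each filler travels $|i_e-j_e|/2$. For pool users and anchors we use the expansion
$$(y+x)^p=y^p+py^{p-1}x+\tbinom p2y^{p-2}x^2+O(\nu^3M^{p-3}),$$
valid for $y=\Theta(M)$ and $|x|\le\nu$. The filler costs, the zeroth-order terms and the anchors' second-order terms do not depend on the solution. By (1), the first-order terms sum, up to $O(m\nu M^{p-3})$, to $pM^{p-1}$ times
$$\sum_kkt_k-\sum_e\omega_ei_e+\sum_e\omega_e\frac{i_e-j_e}2=\sum_kkt_k-\sum_e\omega_e\frac{i_e+j_e}2 .$$
This does not depend on the solution either.

Put $\beta=\binom p2M^{p-2}>0$. We have shown that a local solution costs
$$\Gamma+\beta D+O(m\nu^3M^{p-3}),$$
where $\Gamma=O(mM^p)$ is an explicit number independent of the solution. For large $c_0$, the error is at most $\beta/4$ in absolute value.

The optimal cost is thus at most $\Gamma+\beta/4$ for a yes-instance and at least $\Gamma+3\beta/4$ for a no-instance. A threshold in the middle of this gap can be computed to sufficient precision in polynomial time. The relative gap is $\Omega(1/(mM^2))$, also after taking $p$-th roots. ∎

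The condition $r\ge3$ is needed. For $r=2$ and fixed integer $p$, the problem amounts to partitioning the users into pairs and triples $S$ of cost $\kappa(S)=\min_f\sum_{u\in S}d(u,f)^p$. These costs satisfy $\kappa(uv)+\kappa(vw)+\kappa(uw)\le2\kappa(uvw)$. Under that condition, a cheapest partition can be found in polynomial time [2].

### 2.2 Algorithm. Part 1: Local Scales and Additive Costs

By adding edges of length zero, we make the maximum degree of $T$ at most three and put at most one user or facility on each vertex. Let $N=O(n)$ be the number of vertices. Fix a root, and let $h(v)$ be the distance from the root to $v$, which we call its depth.

The first lemma uses the Monge exchange from transportation theory to attach a scale to each vertex.

**Lemma 4.** *There are an assignment attaining $\mathrm{OPT}_\varphi$ and numbers $\sigma(v)\in\{d(v,w):w\in V(T)\}$ such that every trip $(u,f)$ through a vertex $v$ satisfies*
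$$\min\{d(u,v),d(v,f)\}\le\sigma(v)\le d(u,f).$$

**Proof.** Among the optimal assignments, choose one with the smallest sum of squared trip lengths. Describe a trip through $v$ by the pair $(a,b)=(d(u,v),d(v,f))$.

Suppose that two trips through $v$ satisfy $a<a'$ and $b<b'$. Exchanging their facilities preserves all loads and gives trips of lengths at most $a+b'$ and $a'+b$. These two numbers have the same sum as $a+b$ and $a'+b'$, and lie strictly between them. By convexity the objective does not increase, while the sum of squares decreases. This contradicts our choice.

Hence $\min(a',b')\le\max(a,b)$ for any two trips through $v$. Let $\sigma(v)$ be the largest value of $\min(a,b)$ over these trips, or $0$ if there are none. ∎

The second lemma says that a convex cost is the minimum of two edge-additive costs, up to a constant stretch of distances. Its proof uses the two shifted dyadic grids of the "one-third trick" from harmonic analysis.

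**Lemma 5.** *Let $\psi\colon[0,\infty)\to[0,\infty)$ be convex with $\psi(0)=0$. With polynomially many operations we can compute two non-negative edge weightings of $T$ whose path weights $d_1,d_2$ satisfy*
$$\psi(d(v,w))\le\min\{d_1(v,w),d_2(v,w)\}\le\psi(48\,d(v,w))\qquad\text{for all }v,w.$$

**Proof.** Let $J\ge0$ be the least integer with $2^J\ge6\operatorname{diam}(T)$. Put $\rho_{-1}=0$ and $\rho_j=\psi(2^{j+2})/2^j$ for $0\le j\le J$. This sequence is non-decreasing. For $i\in\{1,2\}$ and $0\le j\le J$, let
$$Z_{i,j}=i\,2^J/3+2^j\mathbb Z .$$
These sets contain no integers, and $Z_{i,j+1}\subseteq Z_{i,j}$. The distance between $Z_{1,j}$ and $Z_{2,j}$ is $2^j/3$.

In weighting $i$, an edge whose ends have depths $y\le y'$ gets weight
$$\sum_{j=0}^J2^j(\rho_j-\rho_{j-1})\,\big|Z_{i,j}\cap[y,y']\big| .$$
Since depths are integers, the same formula gives the weight of any *vertical* path, meaning a path from a vertex to an ancestor.

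Let $x=d(v,w)$. If $x=0$, both path weights vanish, so assume $x\ge1$. The $v$–$w$ path consists of at most two vertical paths.

For the lower bound, let the longer vertical path have length in $[2^k,2^{k+1})$, so that $x<2^{k+2}$. For each $j\le k$, its depth interval contains at least $2^{k-j}$ points of $Z_{i,j}$. For both values of $i$, its weight is at least $2^k\rho_k=\psi(2^{k+2})\ge\psi(x)$.

For the upper bound, choose instead $k$ with $3x<2^k\le6x$. All depths on the path lie in an interval of length at most $x<2^k/3$. For some $i$, this interval misses $Z_{i,k}$, and hence every $Z_{i,j}$ with $j\ge k$. For $j<k$, each vertical part contains at most $2^{k-j}$ points of $Z_{i,j}$. Therefore
$$d_i(v,w)\le2\cdot2^k\rho_{k-1}=4\psi(2^{k+1})\le4\psi(12x)\le\psi(48x).\qquad∎$$

From now on, put $\eta=\epsilon/4$, and let $d_1,d_2$ come from Lemma 5 with $\psi(x)=\eta\,\varphi(x/\eta)$.

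### 2.3 Algorithm. Part 2: Rounding the Trips

**Pieces.** We use a standard balanced decomposition of $T$ into connected vertex sets, called *pieces*. Start with $V(T)$, and split each non-singleton piece into two children by deleting one edge, chosen as follows.

- If at most three edges leave the piece, choose an edge with at most $3/4$ of its vertices on each side.
- If four edges leave the piece, choose an edge with two of them on each side.

Both choices are possible because the maximum degree is three. In the second case, each child has three leaving edges. So at most four edges leave any piece, and the hierarchy has height $O(\log N)$. Let $H$ be twice this height. The *portals* of a piece are its at most four vertices incident to leaving edges.

For a user $u$ and a facility $f$, the pieces containing exactly one of them form a *chain*
$$\{u\}=C_1\subset\dots\subset C_s,\qquad C_{s+1}\supset\dots\supset C_q=\{f\},$$
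where $C_s$ and $C_{s+1}$ are siblings and $q\le H$. Let $v_j$ be the last vertex of the $u$–$f$ path in $C_j$ if $j\le s$, and the first if $j>s$. Then $v_j$ is a portal of $C_j$. The vertices $u=v_1,\dots,v_q=f$ occur in order along the path, possibly with repetitions.

**Labels.** A *label* is a triple $(S,v,a)$ with a side $S\in\{\mathsf U,\mathsf F\}$, a vertex $v$, and a value $a\in[0,\infty)\cup\{*_1,*_2\}$. A numerical value estimates the distance from $v$ to the user or to the facility, according to the side. The value $*_i$ means that this part of the trip is being paid for by $d_i$. Put $\bar a=a$ for numbers and $\bar a=0$ for stars.

The cost of moving away from an end of the trip is
$$\mu(v,a;v',a')=\begin{cases}d_i(v,v')&\text{if }a=a'=*_i,\\[2pt] \frac\eta H\,\varphi\big(\frac H\eta(\bar a+d(v,v')-a')^+\big)&\text{if }a'\text{ is a number},\\[2pt] \infty&\text{otherwise.}\end{cases}$$
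In the second case, we call $(\bar a+d(v,v')-a')^+$ the *drop* of the move. It is distance that we forget, at a price. Positive drops will be needed only for the EPTAS.

A *step* from $(S,v,a)$ to $(S',v',a')$ has the following cost.

| $S\to S'$ | Cost |
|---|---|
| $\mathsf U\to\mathsf U$ | $\mu(v,a;v',a')$ |
| $\mathsf F\to\mathsf F$ | $\mu(v',a';v,a)$ |
| $\mathsf U\to\mathsf F$ | $(1-3\eta)\,\varphi((1-\eta)z)$, where $z=\bar a+d(v,v')+\bar a'$ |
| $\mathsf F\to\mathsf U$ | $\infty$ |

An *itinerary* for $(u,f)$ has one label for each piece of the chain. It starts with $(\mathsf U,u,*_i)$ and ends with $(\mathsf F,f,*_{i'})$, for some $i,i'$. Its cost is the total cost of the steps between consecutive labels.

**Lemma 6.** *Every itinerary for $(u,f)$ costs at least $\varphi((1-4\eta)\,d(u,f))$.*

**Proof.** Assume that the cost is finite. Then all $\mathsf U$-labels precede all $\mathsf F$-labels. Among the $\mathsf U$-labels, the starred ones come first and share the same star $*_i$.

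Let $u'$ be the vertex of the last starred $\mathsf U$-label, and put $x=d(u,u')$. The steps up to this label cost at least $d_i(u,u')\ge\eta\varphi(x/\eta)$. By induction and the triangle inequality, each $\mathsf U$-label $(\mathsf U,v,a)$ from this one onwards satisfies
$$d(u',v)\le\bar a+(\text{sum of the drops so far}).$$
The same argument applies backwards from $f$, with a distance $x'$ in place of $x$.

Let $y_1,y_2,\dots$ be all the drops, of which there are at most $H$. With $z$ taken from the $\mathsf U\to\mathsf F$ step, we get
$$d(u,f)\le z+x+x'+\sum_jy_j .$$
The cost of the itinerary is at least
$$(1-3\eta)\varphi((1-\eta)z)+\eta\varphi(x/\eta)+\eta\varphi(x'/\eta)+\sum_j\frac\eta H\varphi(Hy_j/\eta).$$
The coefficients sum to at most one, and $\varphi(0)=0$. By Jensen's inequality, this is at least
$$\varphi\Big((1-3\eta)(1-\eta)z+x+x'+\sum_jy_j\Big)\ge\varphi((1-4\eta)\,d(u,f)).\qquad∎$$

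We next show that few different values are needed at each vertex. For $\sigma>0$, let $\gamma(\sigma)$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $\eta\sigma/48$. Define
$$A(v,\sigma)=\{*_1,*_2,0\}\cup\{a\in[0,3\sigma]: a+h(v)\in\gamma(\sigma)\mathbb Z\ \text{ or }\ a-h(v)\in\gamma(\sigma)\mathbb Z\},$$
and put $A(v,0)=\{*_1,*_2,0\}$. Each of these sets has $O(1/\eta)$ elements. As in [10], rounding relative to the root prevents errors from accumulating along a path.

**Lemma 7.** *Take the assignment and the scales of Lemma 4. Each trip, of length $L$ say, has an itinerary of cost at most $(1-\eta)\varphi(L)$ in which all drops are zero, and whose $j$-th label has vertex $v_j$ and value in $A(v_j,\sigma(v_j))$.*

**Proof.** Let the trip be $(u,f)$. If $L=0$, choose $i$ with $d_i(u,f)=0$, use $*_i$ throughout, and change sides at any step. The cost is zero.

Otherwise, put $\gamma=\gamma(L)$ and $s_j=d(u,v_j)$. Give the $j$-th label side $\mathsf U$ if $s_j\le L/2$, and side $\mathsf F$ otherwise. We define the values on side $\mathsf U$. Those on side $\mathsf F$ are defined in the same way, starting from $f$.

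Let $u'$ be the last $v_j$ with $s_j<\gamma$. By Lemma 5, some $i$ satisfies
$$d_i(u,u')\le\eta\varphi(48\gamma/\eta)\le\eta\varphi(L).$$
Use the value $*_i$ whenever $s_j<\gamma$. The steps between these labels cost $d_i(u,u')$ in total.

Starting from $u$, the path first ascends towards the root and then descends. On the ascending part, $d(u,v)+h(v)$ is constant. Choose $\theta\in[0,\gamma)$ so that adding $\theta$ makes this constant a multiple of $\gamma$. On the descending part, $d(u,v)-h(v)$ is constant. Choose $\theta'\in[\theta,\theta+\gamma)$ in the same way for this constant.

Give each remaining $\mathsf U$-label the value $a_j=s_j+\theta$ on the ascending part, including its top vertex, and $a_j=s_j+\theta'$ afterwards. Since $0\le\theta\le\theta'$, all drops are zero.

These labels have $\gamma\le s_j\le L/2$, so Lemma 4 gives
$$\gamma\le s_j\le\sigma(v_j)\le L .$$
It follows that $a_j\le s_j+2\gamma\le3\sigma(v_j)$, and that $\gamma$ is a multiple of $\gamma(\sigma(v_j))$. Hence $a_j\in A(v_j,\sigma(v_j))$.

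Finally, the $\mathsf U\to\mathsf F$ step has $z\le L+4\gamma\le(1+\eta)L$, so it costs at most $(1-3\eta)\varphi(L)$. Adding $\eta\varphi(L)$ for each of the two starred parts proves the claim. ∎

### 2.4 Dynamic Programming

A *plan* is an assignment together with an itinerary for every trip. Its cost is the sum of the itinerary costs and the load costs. Its *state* at a piece $C$ is a pair $(P,Q)$ of multisets:

- $P$ holds the labels at $C$ of trips with the user inside $C$ and the facility outside;
- $Q$ holds the labels at $C$ of trips with the facility inside $C$ and the user outside.

Each trip contributes at most one label, so we only consider states with $|P|+|Q|\le N$.

**Lemma 8.** *Suppose that each piece has a list of at most $R$ permitted states. A cheapest plan using only permitted states can be found with $R^3n^{O(1)}$ operations.*

**Proof.** We compute a value $\mathtt{DP}[C][P][Q]$ for each permitted state, from the singletons upwards. For a singleton, the value is

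- $0$, if it holds a user $u$, $Q$ is empty, and $P$ is a single label $(\mathsf U,u,*_i)$;
- $c_f(|Q|)$, if it holds a facility $f$, $P$ is empty, and $Q$ consists of copies of $(\mathsf F,f,*_1)$ and $(\mathsf F,f,*_2)$;
- $0$, if it holds neither and $P=Q=\emptyset$;
- $\infty$ in all other cases.

For a piece $C$ with children $C'$ and $C''$, we minimize over their permitted states:
$$\mathtt{DP}[C][P][Q]=\min\big(\mathtt{DP}[C'][P'][Q']+\mathtt{DP}[C''][P''][Q'']+\mathrm{match}\big).$$
Here $\mathrm{match}$ is the minimum total step cost of a perfect matching from $P'\uplus P''\uplus Q$ to $Q'\uplus Q''\uplus P$ in which matched labels belong to different pieces. It is $\infty$ if no such matching exists, and it can be computed in polynomial time. The answer is $\mathtt{DP}[V(T)][\emptyset][\emptyset]$.

Consecutive pieces of a chain are siblings, or a child and its parent. So the steps of any plan form matchings of the required kind, with the same total cost.

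Conversely, take states and matchings of finite total cost, and follow the matchings from the label of a user $u$. The sequence climbs through $P$-multisets. Since the state of $V(T)$ is empty, it eventually crosses to the $Q$-multiset of a sibling. It then descends through $Q$-multisets and ends at a facility $f$. This sequence is an itinerary for $(u,f)$.

Following the matchings backwards shows that every occurrence of a label lies on exactly one such itinerary. We thus obtain a plan with the given states and cost. ∎

Call a state of $C$ *regular* if we can choose $\sigma_v\in\{d(v,w):w\in V(T)\}$ for each portal $v$ so that every label is $(S,v,a)$ for some portal $v$ and some $a\in A(v,\sigma_v)$.

Once the scales are chosen, a regular state is described by at most
$$K=16\max_{v,\sigma}|A(v,\sigma)|=O(1/\eta)$$
multiplicities, since there are four portals, two sides and two multisets. Hence each piece has at most $N^4(N+1)^K$ regular states.

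**Proof of the first bound in Theorem 3.** Apply Lemma 8 with the regular states. By Lemma 7, some plan with regular states costs at most $\mathrm{OPT}_\varphi$. By Lemma 6 and $4\eta=\epsilon$, the assignment of the returned plan satisfies the required inequality. The number of operations is $n^{O(1/\epsilon)}$. ∎

## 3 Efficient PTAS and Other Variants

### 3.1 EPTAS for Fixed $p$

The exponent above depends on $\epsilon$ because a state has $O(1/\epsilon)$ exact counters. Lampis [12] removes such a dependence in other problems by storing approximate counters on a decomposition of logarithmic depth.

We follow that idea, but an error in the number of users could violate a load constraint. We therefore keep every user and reset a few label values to zero, so that all but a constant number of counters become round numbers.

Let $\varphi(t)=t^p$ and
$$\delta=\frac1{\lceil K(3H/\eta)^p\rceil}.$$
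For a state of $C$, let $m_{C,v}$ be its total number of labels with vertex $v$. Call a regular state *coarse* if, in each of $P$ and $Q$, the multiplicity of every label $(S,v,a)$ with numerical value $a>0$ is a multiple of $\lceil\delta m_{C,v}\rceil$.

**Lemma 9.** *Some plan with only coarse states costs at most $\mathrm{OPT}_\varphi$.*

**Proof.** Start with the plan of Lemma 7, and let $\Lambda$ be the sum of the $p$-th powers of its trip lengths. Its cost is at most $\mathrm{OPT}_\varphi-\eta\Lambda$.

In each multiset of each piece $C$, consider each label $(S,v,a)$ with $a>0$ that occurs. Reset the value of as few copies as possible to $0$, so that the number of remaining copies is a multiple of $\lceil\delta m_{C,v}\rceil$. This affects fewer than $\delta m_{C,v}$ copies.

The numbers $m_{C,v}$ do not change, so all states become coarse. At most $K\delta m_{C,v}$ resets occur at portal $v$ of $C$. The first and last labels of an itinerary are starred, so they are not affected.

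Resets leave the steps between stars unchanged, and cannot increase the cost of a $\mathsf U\to\mathsf F$ step. Every other step has cost $\mu(v,a;v',a')$ with $a'$ numerical, and originally $\bar a+d(v,v')\le a'$. If $a'$ is not reset, the drop remains zero. If it is reset, the drop is at most the old value $a'\le3\sigma(v')$. Both statements hold whether or not $a$ is reset.

Each numerical label plays the role of $(v',a')$ in exactly one such step. The total increase in cost is therefore at most
$$K\delta\,\frac\eta H\Big(\frac{3H}\eta\Big)^p\sum_{C,v}m_{C,v}\,\sigma(v)^p\le\frac\eta H\sum_{C,v}m_{C,v}\,\sigma(v)^p .$$
A trip of length $L$ has at most $H$ labels, and $\sigma(v)\le L$ at each of their vertices. So the last sum is at most $H\Lambda$, and the increase is at most $\eta\Lambda$. ∎

**Proof of the second bound in Theorem 3.** A coarse state is determined by

- the scales $\sigma_v$ and totals $m_{C,v}$ of at most four portals;
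- at most $48$ multiplicities of labels with value $*_1$, $*_2$ or $0$;
- at most $K$ other multiplicities, each with at most $1+1/\delta$ possible values.

The coarse states of a piece can thus be listed, and their number is at most
$$N^{O(1)}(1+1/\delta)^K=N^{O(1)}(H/\eta)^{O(p/\eta)}.$$
We have $H=O(\log N)$, and $(\log_2N)^t\le t^tN$ for every $t\ge1$. The number of states is therefore $2^{O((p/\epsilon)\log(p/\epsilon))}N^{O(1)}$. Apply Lemma 8 to these states, and conclude by Lemmas 9 and 6. ∎

**Proof of Theorem 2.** Set $c_f(j)=\infty$ for $0<j<r$, and $c_f(j)=0$ otherwise. For finite $p$, Theorem 3 with $\varphi(t)=t^p$ gives ratio $1/(1-\epsilon)$.

For $p=\infty$, run the algorithm with $\varphi(t)=(t-b)^+$ for every user–facility distance $b$, and keep the best result. When $b$ is the optimal radius, $\mathrm{OPT}_\varphi=0$, so every returned trip has length at most $b/(1-\epsilon)$.

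It remains to bound the numerical precision. If $p>(\ln N)/\epsilon$, the $\ell_p$ and $\ell_\infty$ norms differ by a factor of at most $e^\epsilon$, and we use the algorithm for $p=\infty$. Otherwise, polynomially many bits suffice to compute each step cost within a factor $1+\epsilon$. This changes the cost of every plan by at most that factor. Dividing $\epsilon$ by a constant completes the proof. ∎

### 3.2 Capacities and the Number of Open Facilities

**Theorem 10.** *Theorem 3 remains true if assignments may use at most $k$ facilities. In particular, for every fixed rational $p\ge1$, there is an EPTAS on trees for minimizing $\sum_u d(u,\pi(u))^p$ plus opening costs, with unit demands, individual lower bounds and hard capacities, and at most $k$ open facilities from $\mathcal F$. No constraint is violated.*

**Proof.** The exchange in Lemma 4 preserves loads, so that lemma holds under the extra constraint. Lemmas 7 and 9 do not change the assignment. In Lemma 8, add an index for the number of facilities in $C$ with positive load. This multiplies the running time by a polynomial.

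For the second statement, encode the bounds and opening costs in $c_f$, and use accuracy $\epsilon/(4p)$. Since $(1-\epsilon/(4p))^p\ge1-\epsilon/4$, the ratio is at most $1+\epsilon/2$. The remaining slack absorbs the rounding of step costs. ∎

The case $p=2$ includes discrete capacitated $k$-means and lower-bounded $k$-means.

### 3.3 Ordered Norms

Ordered norms are another common interpolation between the sum and the maximum. Let $\mathrm{Top}_k(x)$ be the sum of the $k$ largest entries of a non-negative vector $x$. An *ordered norm* has the form $\|x\|=\sum_k\alpha_k\mathrm{Top}_k(x)$ with given coefficients $\alpha_k\ge0$.

We reduce these norms to convex costs by the threshold formula of Ogryczak and Tamir [13] and the guessing technique used for ordered $k$-median [3, 5].

**Theorem 11.** *For every ordered norm, $r$-gathering on a tree has a $(1+\epsilon)$-approximation in $(n/\epsilon)^{O(1/\epsilon)}$ time.*

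**Proof.** For every $\tau\ge0$,
$$\mathrm{Top}_k(x)\le k\tau+\sum_u(x_u-\tau)^+,\tag{2}$$
with equality when $\tau$ is the $k$-th largest entry of $x$.

Let $x^*_1\ge x^*_2\ge\cdots$ be the trip lengths of an optimal solution. For each $k$, let $k'$ be the largest number $\lceil(1+\epsilon)^j\rceil$, $j\ge0$, that is at most $k$. Then $k\le(1+\epsilon)k'$. Let $\tau_k$ be the smallest element of
$$\{x_1^*(1+\epsilon)^{-j}:0\le j\le\lceil\log_{1+\epsilon}(|\mathcal U|/\epsilon)\rceil\}$$
that is at least $x^*_{k'}$. We have $\tau_k\le(1+\epsilon)x^*_{k'}+\epsilon x_1^*/|\mathcal U|$, and hence
$$k\tau_k+\sum_u(x^*_u-\tau_k)^+\le(1+\epsilon)^2\,\mathrm{Top}_{k'}(x^*)+\epsilon x_1^*\le(1+4\epsilon)\,\mathrm{Top}_k(x^*).\tag{3}$$

There are at most $N^2$ candidates for $x_1^*$. Given this value, the thresholds are described by a monotone map between two ordered sets of size $O(\epsilon^{-1}\log(n/\epsilon))$. We enumerate all $(n/\epsilon)^{O(1/\epsilon)}$ possibilities. For each, we apply Theorem 3 with $\varphi(t)=\sum_k\alpha_k(t-\tau_k)^+$, and we keep the best result.

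For the correct thresholds, (2), Theorem 3 and (3) show that the returned distance vector $x$ satisfies
$$(1-\epsilon)\|x\|\le\sum_k\alpha_kk\tau_k+\sum_u\varphi((1-\epsilon)x_u)\le\sum_k\alpha_kk\tau_k+\sum_u\varphi(x_u^*)\le(1+4\epsilon)\|x^*\| .$$
Dividing $\epsilon$ by a constant gives the theorem. ∎
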